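\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\me}{\mathcal{E}}
\newcommand{\mr}{\mathcal{R}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\hs}[1]{\|#1\|_{\mathrm{HS}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Task Diversity Threshold for In-Context Learning of Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a multi-head linear attention layer, pre-trained with weight decay on a few linear systems, learns to solve all linear systems in-context. For a class of task distributions that includes all orthogonal tasks, there is a sharp threshold given by the second singular value of the map $X\mapsto\E[AXA^T]$. Past the threshold, and with a number of heads independent of the dimension, gradient flow converges to exactly the model that infinitely many tasks would produce. For $k$ random orthogonal tasks in high dimension, we compute the out-of-domain error in closed form on both sides of the threshold. Three tasks can suffice. More generally, with $H$ heads, weight decay $\lambda$ and noisy prompts of length proportional to the dimension $d$, the number of tasks needed is $\min\{H,d^2,\lambda^{-2}\}$ up to a logarithm. For arbitrary tasks and long prompts, we give a necessary and sufficient condition for generalization, whose sufficiency extends to softmax attention. It implies that pre-training on two elliptic equations is enough to learn every linear solution operator on the same grid.
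\end{abstract}

\section{Introduction}
A transformer pre-trained on a finite pool of tasks can succeed on them in two ways. It can store the pool and use the prompt to recognize a task, or it can learn an algorithm that works on tasks it has never seen. Ravent\'os et al.\ \cite{raventos} found experimentally that models pass from the first behavior to the second at a \emph{task diversity threshold}, and that weight decay lowers this threshold. The location of the threshold matters for in-context learning (ICL) of differential equations \cite{yang}, where each task is a different physical model and few may be available.

Cole, Lu, Xu and Zhang \cite{cole} gave a rigorous notion of diversity for ICL of linear systems. Their model is one linear attention head, which for long prompts responds to a task with solution matrix $A$ by applying $PAQ$. They proved that risk minimizers generalize to all tasks if only scalar matrices commute with the ratios of the pre-training tasks. This \emph{centralizer condition} is qualitative, and it concerns exact minimizers of a nonconvex loss.

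The condition also depends on the model having no room to memorize. Take any $k<d$ tasks $A_1,\dots,A_k\in\R^{d\times d}$, a unit vector $v$, and a unit vector $u$ orthogonal to all $A_iv$. The two-head model
\[
A\longmapsto A+uu^TAvv^T
\]
is exact on the pool and wrong on almost every other task. With several heads, generalization therefore depends on which solution training selects. We identify that solution.

\subsection{Our contributions}
We study the architecture of \cite{cole} with $H$ heads and weight decay $\lambda$.
\begin{enumerate}
\item \textbf{(A sharp threshold):} For balanced task distributions, one singular value $\sigma$ decides whether training yields a task-independent solver. The threshold holds in every dimension $d$, with a window of relative width $O(1/d)$. We also prove convergence of gradient flow to that solver; see Theorem \ref{thm:threshold}.
\item \textbf{(The error on both sides):} For $k$ random orthogonal tasks, as $d,H\to\infty$, the trained model responds to a new task $B$ by $s_\ast B$, where
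\[
s_\ast=\min\left\{\frac{1-\lambda}{1+\alpha},\ \frac{\lambda}{\alpha}\Big(\frac{k}{2\sqrt{k-1}}-1\Big)\right\}
\]
and $\alpha$ is proportional to the dimension divided by the training prompt length; see Theorem \ref{thm:law}.
\item \textbf{(The number of tasks):} For noisy prompts of length of order $d$, no pool much smaller than $\min\{H,d^2,\lambda^{-2}\}$ leads to generalization. Random isotropic pools larger by a logarithmic factor do; see Theorem \ref{thm:scaling}.
\item \textbf{(Arbitrary tasks and operator learning):} For long prompts and weak weight decay, we characterize the pools that lead to generalization, for every number of heads; see Theorem \ref{thm:general}. Two elliptic equations suffice (Corollary \ref{cor:pde}). For a balanced pool that is not diverse, we identify exactly which tasks are still learned (Proposition \ref{prop:algebra}).
\end{enumerate}

\subsection{Related work}
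\paragraph{ICL and task diversity} Single-head linear attention for scalar regression is analyzed in \cite{ahn,zhang,wu}. The closest exact result is that of Lu et al.\ \cite{lu}. For scalar tasks, they reduce one head to a ridge regression and find a transition when the number of tasks is proportional to the dimension. Our tasks are matrices and our objective is nonconvex. The transition occurs at a finite number of tasks, and its location is set by weight decay. Training dynamics are studied in \cite{chen} for multi-head attention with a fixed task distribution, and in \cite{kwon} for tasks drawn from unions of subspaces. Cole, Lu and Sehgal \cite{sehgal} bound the probability that random Schr\"odinger matrices have trivial centralizer, for use in the single-head theory. Varma et al.\ \cite{varma} proposed that weight decay chooses between a memorizing and a generalizing circuit according to their cost in norm. Theorem \ref{thm:law} proves such a mechanism for ICL and computes both costs.

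\paragraph{Tools from other areas} Weight decay on a matrix factorization is known to act as a nuclear norm \cite{recht}, including in attention layers \cite{kobayashi}. Our arguments about stationary points perturb a lightly used head, an idea from low-rank optimization \cite{burer,mei}. The number $\sigma$ is the usual measure of a quantum expander \cite{hastings,pisier}, and we use its limit for random orthogonal matrices \cite{bordenave}. Our memorizing heads are built from the test vector in the Alon--Boppana bound \cite{nilli}. Theorem \ref{thm:general} uses the matrix case of Arveson's boundary theorem \cite{arveson}.

\section{Problem set-up}\label{sec:setup}
Throughout, $d\ge2$. For $X,Y\in\R^{d\times d}$ we write
\[
\tau(X)=\tfrac1d\tr X,\qquad \ip XY=\tau(X^TY),\qquad \|X\|^2=\ip XX,
\]
so that orthogonal matrices have norm one. We denote the linear map $X\mapsto PXQ^T$ by $P\otimes Q$, and set $\id=I\otimes I$. For a linear map $\Phi$ on $\R^{d\times d}$, $\hs\Phi$ is its Hilbert--Schmidt norm divided by $d$. Thus $\hs{P\otimes Q}=\|P\|\|Q\|$.

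\subsection{In-context learning of linear systems}
We identify a task with its solution matrix $A$, the inverse of the coefficient matrix of the system. A prompt of length $n$ consists of pairs
\[
(x_i,y_i),\qquad y_i=Ax_i+\nu\varepsilon_i,\qquad 1\le i\le n,
\]
and a query $x$. The vectors $x,x_i,\varepsilon_i$ are independent $\mathcal N(0,I)$, and $\nu\ge0$ is the noise level. The goal is to predict $Ax$. Pre-training tasks follow a distribution $P_\A$ supported on $\{\|A\|_\op\le K\}$. A \emph{pool} of $k$ tasks is the uniform distribution on $A_1,\dots,A_k$. We put
\[
\alpha_m=\frac{d+1+d\nu^2}{m},\qquad \alpha=\alpha_n .
\]

\subsection{Linear transformer architecture}
The parameters are $\theta=(P_h,Q_h)_{h=1}^H$ with $P_h,Q_h\in\R^{d\times d}$, and the prediction is
\begin{equation}\label{eq:model}
y^\theta=\sum_{h=1}^HP_h\,\frac1n\sum_{i=1}^ny_i\,(x_i^TQ_h^Tx)=\Phi_\theta(\widehat A_n)\,x,
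\qquad \Phi_\theta=\sum_{h=1}^HP_h\otimes Q_h,\quad \widehat A_n=\frac1n\sum_{i=1}^ny_ix_i^T .
\end{equation}
For $H=1$ this is the model of \cite{cole}, up to transposing $Q$. We allow $n=\infty$, meaning $\widehat A_n=A$ and $\alpha=0$. The matrix $\Phi_\theta(B)$ is the response of the model to a long prompt from the task $B$.

\subsection{Pre-training and generalization}
The risk on a task $B$ with prompts of length $m$ is
\[
\mr_m(\theta;B)=\tfrac1d\,\E|y^\theta-Bx|^2=\E\|\Phi_\theta(\widehat B_m)-B\|^2 .
\]
As in \cite{raventos}, tasks are limited but prompts are drawn afresh. The training objective is
\[
\F(\theta)=\E_{A\sim P_\A}\mr_n(\theta;A)+\lambda|\theta|^2,\qquad |\theta|^2=\sum_h\big(\|P_h\|^2+\|Q_h\|^2\big),\qquad 0\le\lambda<1 .
\]
A \textbf{trained model} is a point at which $\nabla\F=0$ and $\nabla^2\F\succeq0$. Every global minimizer is a trained model. For $\lambda>0$, $\F$ is a coercive polynomial. Gradient flow then converges by the \L ojasiewicz theorem, and for Lebesgue-almost every initialization its limit is a trained model, by the center-stable manifold theorem; see \cite{bah}.

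A task distribution is \textbf{isotropic} if $\E B_{ab}B_{ce}=\delta_{ac}\delta_{be}/d$. Examples are Haar orthogonal matrices and matrices with independent centered entries of variance $1/d$. The \textbf{out-of-domain (OOD) error} $\mr'_m(\theta)$ is the average of $\mr_m(\theta;B)$ over an isotropic $B$. We show in Lemma \ref{lem:moments} that
\begin{equation}\label{eq:ood}
\mr_m'(\theta)=\hs{\Phi_\theta-\id}^2+\alpha_m\hs{\Phi_\theta}^2 .
\end{equation}
The zero predictor has OOD error $1$.

\section{Main results}

\subsection{The diversity threshold}
\begin{definition}
The \textbf{task operator} of $P_\A$ is $T(X)=\E[AXA^T]$. We call $P_\A$ \textbf{balanced} if $\E[AA^T]=\E[A^TA]=I$. In that case $T$ fixes $I$ and preserves the traceless matrices, and we let $\sigma$ be its operator norm on them.
\end{definition}
Every distribution on orthogonal matrices is balanced. So is, after multiplication by a scalar, every nonzero distribution invariant under orthogonal conjugation. For balanced distributions,
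\begin{equation}\label{eq:comm}
\E\|PA-AQ\|^2=\|P\|^2+\|Q\|^2-2\ip P{TQ}=\E\|A^TP-QA^T\|^2 .
\end{equation}
Hence $\sigma\le1$, with equality exactly when some nonzero traceless $P,Q$ satisfy $PA=AQ$ on the support. For invertible tasks, $\sigma<1$ is therefore the centralizer condition of \cite{cole}. Isotropic distributions have $\sigma=0$. Define
\[
s_0=\frac{1-\lambda}{1+\alpha},\qquad \sigma_c=\frac{\lambda}{1-s_0}=\frac{\lambda(1+\alpha)}{\lambda+\alpha}.
\]

\begin{theorem}\label{thm:threshold}
Let $P_\A$ be balanced and $0<\lambda<1$.
\begin{enumerate}
\item Suppose that $\gamma:=\lambda-\sigma(1-s_0+s_0/n)>0$. For every $H\ge1$, every global minimizer of $\F$ satisfies
\[
\Phi_\theta=s_0\,\id .
\]
If $H>1+2/\gamma$, every trained model is a global minimizer.
\item Suppose that $\lambda<\sigma(1-s_0-s_0/n)$ and $H\ge2$. Then no trained model has $\Phi_\theta$ equal to a multiple of $\id$.
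\end{enumerate}
\end{theorem}

Since $s_0/n\le(1-s_0)/(d+1)$, the two cases are $\sigma<\sigma_c$ and $\sigma>\sigma_c$, up to a factor $1+O(1/d)$. In the first case the model retains no information about its pre-training tasks. It equals the model trained on a full isotropic distribution, and for \emph{every} task with $\|B\|\le1$,
\begin{equation}\label{eq:uniform}
\mr_m(\theta;B)\le(1-s_0)^2+s_0^2\alpha_m\le(\lambda+\alpha)^2+\alpha_m .
\end{equation}

\subsection{Out-of-domain generalization from random tasks}
For a pool of $k\ge2$ independent Haar orthogonal matrices, with $k$ fixed and $d\to\infty$, it is known that
\begin{equation}\label{eq:sigmak}
\sigma\longrightarrow\sigma_k:=\frac{2\sqrt{k-1}}{k}\quad\text{in probability}.
\end{equation}
Indeed, the maps $A_i\otimes A_i$ restricted to traceless matrices converge strongly to free Haar unitaries \cite{bordenave}, and a sum of $k$ free Haar unitaries has norm $2\sqrt{k-1}$ \cite{akemann}.

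\begin{corollary}\label{cor:three}
Pre-train on three Haar orthogonal tasks with $0<\lambda<1$, $\alpha\le\lambda/80$ and $H>1+80/\lambda$. With probability tending to one as $d\to\infty$, gradient flow from almost every initialization converges to a model satisfying \eqref{eq:uniform} for all $\|B\|\le1$.
\end{corollary}
This follows from Theorem \ref{thm:threshold}, because $\sigma_3<0.95$, and $\sigma\le0.95$ gives $\gamma\ge\lambda-0.95(\lambda+2\alpha)\ge\lambda/40$. The number of heads may be arbitrarily large, so the model may have ample capacity to memorize its three tasks.

The next theorem describes the trained model on both sides of the threshold.

\begin{theorem}\label{thm:law}
Fix $k\ge2$, $0<\lambda<1$ and $\nu>0$, and pre-train on $k$ independent Haar orthogonal tasks. Let $d\to\infty$ and $H\to\infty$ at any relative rate, and let $\alpha_n$ converge to a limit in $(0,\infty)$, again denoted by $\alpha$. Put
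\[
s_\ast=\min\Big\{s_0,\ \frac\lambda\alpha\Big(\frac1{\sigma_k}-1\Big)\Big\},\qquad
t_\ast=\max\Big\{s_0,\ 1-\frac\lambda{\sigma_k}\Big\}.
\]
Then, in probability and uniformly over all trained models,
\[
\hs{\Phi_\theta-s_\ast\id}\to0,\qquad \max_{i\le k}\|\Phi_\theta(A_i)-t_\ast A_i\|\to0 .
\]
In particular, if $\alpha_m$ stays bounded, $\mr'_m(\theta)=(1-s_\ast)^2+\alpha_ms_\ast^2+o(1)$.
\end{theorem}

The difference $t_\ast-s_\ast$ is the part of the response that comes from memorization. It vanishes exactly when $\sigma_k\le\sigma_c$. For small $\sigma_c$, the threshold is thus at
\[
k\approx\frac{4(\lambda+\alpha)^2}{\lambda^2(1+\alpha)^2}.
\]
The proof explains this formula. One unit of response from the general solver costs $2\lambda$ in weight decay, but it also transmits the sampling noise of the prompt. One unit of memorized response transmits almost no noise, and its least possible cost is $2\lambda/\sigma_k$. As $\lambda\to0$ with $k$ and $\alpha$ fixed, $t_\ast\to1$ and $s_\ast\to0$. The model then becomes perfect on its pool and no better than the zero predictor on new tasks, although for $k\ge3$ the centralizer condition holds.

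The order of the threshold is the same for other task distributions. We can also allow few heads and no weight decay.

\begin{theorem}\label{thm:scaling}
Let $\nu>0$, $0\le\lambda<1$, $H\ge1$ and $b^{-1}\le n/d\le b$. Put
\[
k_\ast=\min\{H,\ d^2,\ \lambda^{-2}\}.
\]
There is a constant $C$, depending only on $K,\nu,b$, for which the following hold.
\begin{enumerate}
\item For every pool of $k\le k_\ast$ tasks, every global minimizer satisfies
\[
\hs{\Phi_\theta}\le C(k/k_\ast)^{1/4},\qquad\text{and hence}\qquad \mr'_m(\theta)\ge1-2C(k/k_\ast)^{1/4}\quad\text{for all }m.
\]
\item Let the pool consist of $k\ge k_\ast\log d$ independent draws from an isotropic distribution on $\{\|A\|_\op\le K\}$. With probability at least $1-1/d$, every global minimizer satisfies
\[
\hs{\Phi_\theta-s_0\id}\le C(k_\ast\log d/k)^{1/4}.
\]
\end{enumerate}
\end{theorem}

\subsection{Out-of-domain generalization from arbitrary tasks}\label{sec:arbitrary}
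We now drop balance and randomness, and take $\nu=0$ as in \cite{cole}. We assume that $A_1=I$. This can be arranged for any positive definite covariate covariance $\Sigma$ and any invertible first task. Replace $x$ by $\Sigma^{-1/2}x$ and $y$ by $\Sigma^{-1/2}A_1^{-1}y$, which whitens the covariates and the labels of the first task. Training, including weight decay, takes place in these coordinates.

\begin{theorem}\label{thm:general}
Fix $d$ and a pool $A_1=I,A_2,\dots,A_k$. The following are equivalent.
\begin{enumerate}
\item[(a)] Only scalar matrices commute with all $A_i$ and all $A_i^T$.
\item[(b)] Along every sequence with $\lambda\downarrow0$ and $\lambda n\to\infty$, with arbitrary numbers of heads, every choice of global minimizers satisfies $\Phi_\theta\to\id$.
\end{enumerate}
Under (a), the convergence also holds for all trained models if $\lambda H\to\infty$.

Moreover, replace the weights $x_i^TQ_h^Tx/n$ in \eqref{eq:model} by the softmax over $i$ of $x_i^TQ_h^Tx$, and fix $H$. Under (a), the global minimizers of the resulting objective satisfy
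\[
\lim_{\lambda\downarrow0}\ \limsup_{n\to\infty}\ \limsup_{m\to\infty}\ \sup_\theta\ \sup_{\|B\|\le1}\mr_m(\theta;B)=0 .
\]
\end{theorem}

Because of the transposes, (a) is weaker than the centralizer condition. It can hold for two tasks, whereas the centralizer condition needs at least three.

\section{Application to operator learning}
Consider the equation $-\Delta u+Vu=f$ with zero boundary values, in any spatial dimension. We discretize it by finite differences on a connected grid with $d$ interior points, and write $L_V=-\Delta+\diag(V)$. The sources are white noise and the task is $L_V^{-1}$.

\begin{corollary}\label{cor:pde}
Let $V_1,V_2$ be independent random potentials with densities on $(0,\infty)^d$, for example nondegenerate log-normal fields. Normalize the two tasks $L_{V_1}^{-1},L_{V_2}^{-1}$ as in Section \ref{sec:arbitrary}. Almost surely, they satisfy condition (a) of Theorem \ref{thm:general}.
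\end{corollary}

In the limits of that theorem, a model pre-trained on these two equations therefore learns every linear operator on the grid in-context. This includes non-self-adjoint and nonlocal operators.

Energy-conserving evolutions, such as wave and Schr\"odinger equations, have orthogonal propagators in energy coordinates. Their pools are balanced, but shared symmetries may force $\sigma=1$. We can still say what is learned.

\begin{proposition}\label{prop:algebra}
Let the pool be balanced, $n=\infty$, $0<\lambda<1$ and $H\ge1$. A matrix $B$ satisfies $\Phi_\theta(B)=(1-\lambda)B$ for all global minimizers $\theta$ if and only if it lies in
\[
\mathcal T=\operatorname{span}\big\{A_{i_1}A_{i_2}^TA_{i_3}\cdots A_{i_{2j}}^TA_{i_{2j+1}}:\ j\ge0\big\}.
\]
\end{proposition}

For example, let the pool be $I,e^{G_1},e^{G_2}$, where the $G_i$ are skew-symmetric and $\|G_i\|_\op<\pi$. Then $\mathcal T$ is the algebra generated by $I,G_1,G_2$. A model trained on one time step of two separate equations thus solves $\dot u=(c_1G_1+c_2G_2)u$ for all coefficients and all times, up to the known factor $1-\lambda$.

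\section{Proofs of main results}
For finite $n$, write $\widehat A_n=A+Z/\sqrt n$. Given $A$, the matrix $Z$ is centered and has the same second moments as $A(xx^T-I)+\nu\varepsilon x^T$. For linear maps $\Phi,\Psi$ define
\[
(\Phi,\Psi)_n=\E\ip{\Phi(\widehat A_n)}{\Psi(\widehat A_n)}=\E\ip{\Phi(A)}{\Psi(A)}+\tfrac1n\E\ip{\Phi(Z)}{\Psi(Z)},
\]
and let $\|\cdot\|_n$ be the associated seminorm. Terms with a factor $1/n$ vanish when $n=\infty$. Put $\kappa=K^2+d(2K^2+\nu^2)/n$.

\begin{lemma}\label{lem:moments}
Equation \eqref{eq:ood} holds, and for all $\Psi,P,Q$,
\begin{gather}
d\nu^2\hs\Psi^2\le\E\|\Psi(Z)\|^2\le d(2K^2+\nu^2)\hs\Psi^2,\label{eq:var}\\
\|P\otimes Q\|_n^2\le\kappa\min\big\{\|P\|^2\|Q\|_\op^2,\ \|P\|_\op^2\|Q\|^2\big\},\label{eq:head}\\
\E\ip{PAQ^T}{A}=\ip P{TQ},\qquad
\E\ip{PZQ^T}{Z}=d\ip P{TI}\tau(Q)+\ip P{T(Q^T)}+d\nu^2\tau(P)\tau(Q).\label{eq:cross}
\end{gather}
\end{lemma}
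\begin{proof}
The matrix $S=xx^T-I$ satisfies $\E S_{ab}S_{ce}=\delta_{ac}\delta_{be}+\delta_{ae}\delta_{bc}$. Hence, for a fixed $Y$,
\[
\E\big[\tr(Y^TZ)^2\mid A\big]=\|Y^TA\|_F^2+\tr\big((Y^TA)^2\big)+\nu^2\|Y\|_F^2 .
\]
This lies between $\nu^2\|Y\|_F^2$ and $(2K^2+\nu^2)\|Y\|_F^2$, which gives \eqref{eq:var}. For an isotropic task its average is $(1+1/d+\nu^2)\|Y\|_F^2$. Together with $\E\|\Psi(B)\|^2=\hs\Psi^2$, this gives \eqref{eq:ood}. Inequality \eqref{eq:head} follows from \eqref{eq:var} and $\|A\|_\op\le K$. The first identity in \eqref{eq:cross} is cyclicity of the trace. The second follows from $\E\tr(SMSN)=\tr M\tr N+\tr(M^TN)$, with $M=A^TP^TA$ and $N=Q$, after adding the noise term.
\end{proof}

Split each head into scalar and traceless parts, $P_h=p_hI+\widetilde P_h$ and $Q_h=q_hI+\widetilde Q_h$. Let $\widetilde\theta=(\widetilde P_h,\widetilde Q_h)_h$, and set
\[
s=p\cdot q,\qquad \mu=\sum_h\ip{\widetilde P_h}{T\widetilde Q_h},\qquad \mu'=\sum_h\ip{\widetilde P_h}{T(\widetilde Q_h^T)} .
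\]
For balanced tasks, \eqref{eq:cross} gives
\begin{equation}\label{eq:balanced}
\E\ip{\Phi_\theta(A)}A=s+\mu,\qquad \tfrac1n\E\ip{\Phi_\theta(Z)}Z=\alpha s+\frac{\mu'}n,\qquad |\mu|,|\mu'|\le\frac\sigma2|\widetilde\theta|^2 .
\end{equation}
Applying this to $(P^TP)\otimes I$ and $I\otimes(P^TP)$ shows that
\begin{equation}\label{eq:onesided}
\|P\otimes I\|_n^2=\|I\otimes P\|_n^2=(1+\alpha)\|P\|^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Let $D=\Phi_\theta-s_0\id$. We have $\F=\|\Phi_\theta\|_n^2-2(s+\mu)+1+\lambda|\theta|^2$. Completing the square with \eqref{eq:balanced} and $s_0(1+\alpha)=1-\lambda$ gives
\begin{equation}\label{eq:identity}
\F(\theta)=\F_0+\|D\|_n^2+\me(\theta),\qquad
\me(\theta)=\lambda|p-q|^2+\lambda|\widetilde\theta|^2-2(1-s_0)\mu+\frac{2s_0}{n}\mu',
\end{equation}
where $\F_0=1-(1+\alpha)s_0^2$. The quadratic form $\me$ satisfies
\begin{equation}\label{eq:coercive}
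\me(\theta)\ge\lambda|p-q|^2+\gamma|\widetilde\theta|^2 .
\end{equation}

\emph{Global minimizers.} Suppose $\gamma>0$. Then $\F\ge\F_0$, with equality for the single head $(\sqrt{s_0}I,\sqrt{s_0}I)$. At any minimizer, $\widetilde\theta=0$ and $\|D\|_n=0$. Thus $\Phi_\theta=s\,\id$ with $s=s_0$.

\emph{Trained models.} Let $\theta$ be a trained model. Stationarity under rescaling of $\theta$ gives $(D,\Phi_\theta)_n=-\me/2$. For a unit vector $g\in\R^H$, let $P_g=\sum_hg_hP_h$ and $Q_g=\sum_hg_hQ_h$. Add $tg_hI$ to both $P_h$ and $Q_h$, for every $h$. This leaves $\me$ unchanged and adds $t\Xi+t^2\id$ to $\Phi_\theta$, where $\Xi=P_g\otimes I+I\otimes Q_g$. The second-order condition is $\|\Xi\|_n^2+2(D,\id)_n\ge0$. Using \eqref{eq:onesided}, we get
\[
\|D\|_n^2+\tfrac12\me=-s_0(D,\id)_n\le\tfrac{s_0}2\|\Xi\|_n^2\le\|P_g\|^2+\|Q_g\|^2 .
\]
Sum this over $H-1$ orthonormal vectors $g$ perpendicular to $p+q$. For these, $g\cdot p=-g\cdot q=g\cdot(p-q)/2$. By \eqref{eq:coercive} and $\gamma\le\lambda$,
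\[
(H-1)\big(\|D\|_n^2+\tfrac12\me\big)\le|\widetilde\theta|^2+\tfrac12|p-q|^2\le\me/\gamma .
\]
If $H>1+2/\gamma$, this forces $\me=\|D\|_n=0$.

\emph{Part 2.} Suppose that a trained model has $\Phi_\theta$ proportional to $\id$. Mixing the $P_h$ by an invertible $H\times H$ matrix $G$, and the $Q_h$ by $G^{-T}$, does not change $\Phi_\theta$. Stationarity at $G=I$ gives $\ip{P_h}{P_j}=\ip{Q_h}{Q_j}$ for all $h,j$. Orthogonal $G$ preserve $\F$, so we may take this Gram matrix to be diagonal. Then $\sum_hP_h\otimes Q_h$ is a singular value decomposition of a tensor of rank at most one. So all heads but one vanish, and that head is $(p_1I,q_1I)$ with $|p_1|=|q_1|$.

On scalar heads, $\F-\F_0=(1+\alpha)(p_1q_1-s_0)^2+\lambda(p_1-q_1)^2$. Its stationary points are the origin, which is a strict saddle, and $p_1=q_1=\pm\sqrt{s_0}$. Hence $D=0$. Now choose traceless unit matrices with $\ip P{TQ}=\sigma$, and put $(tP,tQ)$ in a vanishing head. By \eqref{eq:identity},
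\[
\F-\F_0\le2t^2\big(\lambda-\sigma(1-s_0-s_0/n)\big)+O(t^4).
\]
This contradicts the second-order condition.
\end{proof}

On the memorizing side we compare trained models with explicit competitors. The next lemma does this with an error independent of the dimension. It does not require balance.

\begin{lemma}\label{lem:landscape}
Let $\lambda>0$ and let $\theta$ be a trained model with $H$ heads. Then $|\theta|^2\le K^2/(2\lambda)$. For any $\theta^\ast=(P_j^\ast,Q_j^\ast)_j$, with any finite number of heads,
\[
\F(\theta)\le\F(\theta^\ast)+\frac{2\kappa|\theta|^2}{H}M(\theta^\ast),\qquad M(\theta^\ast)=\sum_j\big(\|P_j^\ast\|_\op^2+\|Q_j^\ast\|_\op^2\big).
\]
\end{lemma}
\begin{proof}
Let $\rho(\Phi)=\E\|\Phi(\widehat A_n)-A\|^2$, and let $\rho'$ be its derivative at $\Phi_\theta$. Stationarity under rescaling gives
\[
\lambda|\theta|^2=-\rho'(\Phi_\theta)=2\E\ip{\Phi_\theta(\widehat A_n)}{A-\Phi_\theta(\widehat A_n)}\le\tfrac12\E\|A\|^2 .
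\]
Choose $h$ with $\|P_h\|^2+\|Q_h\|^2\le|\theta|^2/H$, and add $t(P_j^\ast,Q_j^\ast)$ to that head. The second-order condition and \eqref{eq:head} give
\[
\rho'(P_j^\ast\otimes Q_j^\ast)+\lambda\big(\|P_j^\ast\|^2+\|Q_j^\ast\|^2\big)
\ge-\|P_h\otimes Q_j^\ast+P_j^\ast\otimes Q_h\|_n^2
\ge-\frac{2\kappa|\theta|^2}H\big(\|P_j^\ast\|_\op^2+\|Q_j^\ast\|_\op^2\big).
\]
Convexity of $\rho$ and the first display give $\F(\theta^\ast)\ge\F(\theta)+\rho'(\Phi_{\theta^\ast})+\lambda|\theta^\ast|^2$. Summing over $j$ finishes the proof.
\end{proof}

In the next two proofs, $X$ is a uniformly random signed permutation matrix. It satisfies
\begin{equation}\label{eq:twirl}
\E_X[XYX^T]=\E_X[X^TYX]=\tau(Y)I\qquad\text{for all }Y.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:law}]
All $o(1)$ terms tend to zero in probability, uniformly over trained models. Consider
\[
f(s,\mu)=(1-s-\mu)^2+\alpha s^2+2\lambda|s|+\frac{2\lambda}{\sigma_k}|\mu| .
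\]
This function is strongly convex. With $r=1-s-\mu$, its optimality conditions are $r\in\alpha s+\lambda\,\partial|s|$ and $r\in(\lambda/\sigma_k)\,\partial|\mu|$. If $1-s_0\le\lambda/\sigma_k$, they hold at $(s_0,0)$. Otherwise they hold with $r=\lambda/\sigma_k$, $s=(r-\lambda)/\alpha<s_0$ and $\mu=(1+\alpha)(s_0-s)>0$. In both cases the minimizer is $(s_\ast,\mu_\ast)$, where $\mu_\ast=t_\ast-s_\ast\ge0$. Denote the minimum by $f_\ast$.

\paragraph{Step 1: a lower bound.} Let $\theta$ be a trained model, so that $|\theta|^2\le1/(2\lambda)$. By \eqref{eq:balanced} and \eqref{eq:var}, the three parts of $\F$ satisfy
\begin{align*}
\E\|\Phi_\theta(A)-A\|^2&=(1-s-\mu)^2+\E\|\Phi_\theta(A)-(s+\mu)A\|^2,\\
\tfrac1n\E\|\Phi_\theta(Z)\|^2&\ge\alpha_ns^2+\frac{2s\mu'}n+\frac{d\nu^2}n\hs{\Phi_\theta-s\,\id}^2,\\
\lambda|\theta|^2&\ge2\lambda|s|+\frac{2\lambda|\mu|}{\max\{\sigma,\sigma_k\}} .
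\end{align*}
The numbers $s,\mu,\mu'$ are bounded. By \eqref{eq:sigmak},
\begin{equation}\label{eq:lower}
\F(\theta)\ge f(s,\mu)+\E\|\Phi_\theta(A)-(s+\mu)A\|^2+\frac{d\nu^2}n\hs{\Phi_\theta-s\,\id}^2-o(1).
\end{equation}

\paragraph{Step 2: a test vector on a tree.} Let $\Gamma$ be the free group on $g_1,\dots,g_k$. Take a left and a right copy of $\Gamma$. Join $v$ on the right to $g_iv$ on the left by an edge of color $i$. Each component of this graph is a $k$-regular tree, with one edge of each color at every vertex.

Fix a root and an integer $R\ge1$. Give the value $(k-1)^{-j/2}$ to vertices at distance $j$ from the root, for $1\le j\le2R$, and zero to all others. Each of these spheres has squared norm $k/(k-1)$, and $R$ of them lie on each side. There are $(k-1)^j$ edges of each color between spheres $j$ and $j+1$. Normalizing the two sides gives finitely supported unit vectors $\eta,\xi\in\ell^2(\Gamma)$ such that, for every $i$,
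\begin{equation}\label{eq:tree}
\sum_v\eta(g_iv)\xi(v)=\frac{(2R-1)/\sqrt{k-1}}{Rk/(k-1)}=\sigma_k\Big(1-\frac1{2R}\Big)=:c_R .
\end{equation}

\paragraph{Step 3: memorizing heads.} Let $w\mapsto A_w$ be the homomorphism on $\Gamma$ that sends $g_i$ to $A_i$. By asymptotic freeness of Haar orthogonal matrices \cite{collins}, $\tau(A_w)\to0$ in probability for each fixed $w$ other than the identity. Define
\[
P_X=\sum_w\eta(w)A_wXA_w^T,\qquad Q_X=\sum_v\xi(v)A_vXA_v^T,\qquad \Psi=\E_X[P_X\otimes Q_X].
\]
The operator norms of $P_X$ and $Q_X$ are bounded in terms of $R$ and $k$. By \eqref{eq:twirl},
\[
\E_X\|P_X\|^2=\sum_{w,w'}\eta(w)\eta(w')\,\tau(A_w^TA_{w'})^2=1+o(1),
\]
and the same holds for $Q_X$. Also by \eqref{eq:twirl},
\[
\Psi(Y)=\sum_{w,v}\eta(w)\xi(v)\,\ip{A_wA_v^T}{Y}\,A_wA_v^T .
\]
This is a fixed finite combination of rank-one projections, so $\hs\Psi=O(1/d)$. For $Y=A_i$, only the terms with $w=g_iv$ survive in the limit. By \eqref{eq:tree}, $\|\Psi(A_i)-c_RA_i\|=o(1)$.

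Let $N$ be the number of signed permutation matrices. Let $\theta^\ast$ consist of the head $(\sqrt{s_\ast}I,\sqrt{s_\ast}I)$ and the $N$ heads $\sqrt{\mu_\ast/(c_RN)}\,(P_X,Q_X)$. Then $\Phi_{\theta^\ast}=s_\ast\id+(\mu_\ast/c_R)\Psi$, and $M(\theta^\ast)$ is bounded independently of $d$. By \eqref{eq:var}, $\Psi$ contributes $o(1)$ to the variance term. Therefore
\[
\F(\theta^\ast)=(1-s_\ast-\mu_\ast)^2+\alpha s_\ast^2+2\lambda s_\ast+\frac{2\lambda\mu_\ast}{c_R}+o(1).
\]

\paragraph{Step 4: conclusion.} Apply Lemma \ref{lem:landscape}. Let $d,H\to\infty$ and then $R\to\infty$. We obtain $\F(\theta)\le f_\ast+o(1)$ for all trained models. In \eqref{eq:lower}, the factor $d\nu^2/n$ is bounded away from zero. Hence $f(s,\mu)\to f_\ast$ and both squared norms there tend to zero. Strong convexity gives $(s,\mu)\to(s_\ast,\mu_\ast)$. This proves the two limits, and \eqref{eq:ood} gives the OOD error.
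\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scaling}]
\emph{Part 1.} Let $B_1,\dots,B_{k'}$ be an orthonormal basis of the span of the pool, where $k'\le k$. Let $\Pi$ be the orthogonal projection onto this span, so that $\hs\Pi^2\le k/d^2$. Put $Q_X=\sum_jB_j^TXB_j$. By \eqref{eq:twirl},
\[
\E_X[X\otimes Q_X]=\Pi,\qquad \E_X\|Q_X\|^2=k' .
\]
Following Maurey's sampling argument, let $\theta^\ast$ consist of $H$ independent copies of the head $H^{-1/2}(k^{1/4}X,\,k^{-1/4}Q_X)$. The map $\Pi$ fixes every task in the pool. By \eqref{eq:var} and \eqref{eq:head},
\[
\E\F(\theta^\ast)=\tfrac1n\E\|\Pi(Z)\|^2+\E\|\Phi_{\theta^\ast}-\Pi\|_n^2+\lambda\E|\theta^\ast|^2
\le\frac{\kappa k}{d^2}+\frac{\kappa k}H+2\lambda\sqrt k\le C\sqrt{k/k_\ast}.
\]
Every $\theta$ satisfies $\F(\theta)\ge(d\nu^2/n)\hs{\Phi_\theta}^2$. This proves the bound on $\hs{\Phi_\theta}$ for minimizers, and the bound on $\mr'_m$ follows from \eqref{eq:ood}.

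\emph{Part 2.} Let $T_0(Y)=\tau(Y)I$ be the task operator of the isotropic distribution, and let $\delta$ be the operator norm of $T-T_0$. This difference is an average of $k$ independent centered $d^2\times d^2$ matrices of norm at most $2K^2$. The matrix Hoeffding inequality \cite{tropp} gives $\delta\le C\sqrt{\log d/k}$ with probability at least $1-1/d$.

Consider the linear functional $\ell_T(\Phi)=s_0(\Phi,\id)_n-\E\ip{\Phi(A)}A$. By \eqref{eq:cross}, it depends on the tasks only through $T$, and
\[
\ell_{T_0}(\Phi_\theta)=-\lambda s,\qquad
|(\ell_T-\ell_{T_0})(P\otimes Q)|\le\delta\Big(1-s_0+s_0\frac{d+1}n\Big)\|P\|\|Q\|\le2\delta\|P\|\|Q\| .
\]
Let $\theta$ be a global minimizer and $D=\Phi_\theta-s_0\id$. Comparison with the single head $(\sqrt{s_0}I,\sqrt{s_0}I)$ gives
\[
0\ge\|D\|_n^2+2\ell_T(D)+\lambda|\theta|^2-2\lambda s_0=\|D\|_n^2+2(\ell_T-\ell_{T_0})(D)+\lambda(|\theta|^2-2s).
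\]
The last term is nonnegative. Let $\|D\|_\ast$ be the infimum of $\sum_j\|P_j\|\|Q_j\|$ over all representations $D=\sum_jP_j\otimes Q_j$. We conclude that
\[
\frac{d\nu^2}n\hs D^2\le\|D\|_n^2\le4\delta\|D\|_\ast .
\]
The singular value decomposition gives $\|D\|_\ast\le\min\{H+1,d^2\}^{1/2}\hs D$. If $\lambda>0$, then $\F(\theta)\le\F(0)$ also gives $\|D\|_\ast\le1+K^2/(2\lambda)$. Hence
\[
\hs D^2\le C\min\{\delta^2H,\ \delta^2d^2,\ \delta/\lambda\}\le C'\sqrt{k_\ast\log d/k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Assume (a). The single head $(I,I)$ has objective $2\lambda+O(1/n)$. So global minimizers satisfy $\F(\theta)\le\lambda(2+o(1))$. If $\lambda H\to\infty$, trained models satisfy the same bound by Lemma \ref{lem:landscape}, because the extra term is $o(\lambda|\theta|^2)$ and $\lambda|\theta|^2\le\F(\theta)$.

In both cases $|\theta|^2\le2+o(1)$ and $\Phi_\theta(A_i)\to A_i$ for every $i$. Since $A_1=I$,
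\[
\sum_h\|P_h-Q_h\|^2=|\theta|^2-2\tau(\Phi_\theta(I))\longrightarrow0 .
\]
By Cauchy--Schwarz, the maps $\Phi_\theta$ are bounded and $\hs{\Phi_\theta-\sum_hP_h\otimes P_h}\to0$. The maps $\sum_jW_j\otimes W_j$ form a closed cone, since they correspond to positive semidefinite $d^2\times d^2$ matrices. Every limit point of $\Phi_\theta$ therefore has this form and fixes all $A_i$. By Lemma \ref{lem:arveson} it is $\id$. This proves (b) and the claim about trained models, including the case $n=\infty$.

If (a) fails, the matrices commuting with all $A_i,A_i^T$ form an algebra closed under transposition. It contains a non-scalar symmetric matrix or a nonzero skew-symmetric one. A reflection in an eigenspace, or an exponential, gives a non-scalar orthogonal $U$ in this algebra. The map $(P_h,Q_h)\mapsto(UP_h,UQ_h)$ preserves $\F$ and sends $\Phi_\theta$ to $(U\otimes U)\circ\Phi_\theta$. These two sequences cannot both converge to $\id$, so (b) fails.

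For softmax attention, fix $\lambda$ and $H$. Minimizers lie in the compact set $|\theta|^2\le K^2/\lambda$. By Lemma \ref{lem:softmax}, their limit points as $n\to\infty$ minimize the linear objective with $n=\infty$. Their test risks converge to $\|\Phi_\theta(B)-B\|^2$ as $m\to\infty$, uniformly in $\theta$ and $B$. The claim now follows from (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pde}]
The normalized tasks are $I$ and $A_2=L_{V_1}L_{V_2}^{-1}$. Almost surely $W=\diag(V_1-V_2)^{-1}$ exists, and $M:=(A_2-I)^{-1}=L_{V_2}W$. We must show that only scalars commute with $M$ and $M^T$. Failure of this property is the vanishing of certain minors, which are polynomials in $(V_2,W)$. This pair has a density, so one example of the property suffices.

Let $W$ have distinct diagonal entries and let $V_2\equiv t$. Then $(M+M^T)/(2t)\to W$ as $t\to\infty$, while $M-M^T=W\Delta-\Delta W$. A matrix commuting with $W$ is diagonal. The matrix $W\Delta-\Delta W$ is nonzero on every edge of the connected grid, so a diagonal matrix commuting with it is scalar. Having trivial centralizer is an open condition on pairs of matrices, so large $t$ gives the example.
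\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:algebra}]
Here $s_0=1-\lambda$. By \eqref{eq:comm}, the form in \eqref{eq:identity} becomes
\[
\me=\lambda\sum_h\E\|P_hA-AQ_h\|^2=\lambda\sum_h\E\|A^TP_h-Q_hA^T\|^2 .
\]
The global minimizers are exactly the points with $\me=0$ and $\Phi_\theta(A_i)=s_0A_i$ for all $i$. At such a point each $P_h$ commutes with all $A_iA_j^T$. Hence $\Phi_\theta(A_iA_j^TB)=A_iA_j^T\Phi_\theta(B)$, and by induction $\Phi_\theta=s_0\id$ on $\mathcal T$.

Conversely, let $\mathcal B$ be the algebra generated by the matrices $\left(\begin{smallmatrix}0&A_i\\0&0\end{smallmatrix}\right)$ and their transposes. By balance it contains both diagonal block projections, and its upper right corner is $\mathcal T$. Its commutant is spanned by its orthogonal elements. These have the form $\diag(U,U')$ with $UA_i=A_iU'$, and each gives a minimizer with the single head $\sqrt{s_0}(U,U')$. If all minimizers send $B$ to $s_0B$, then $UB=BU'$ for all such pairs. The double commutant theorem gives $\left(\begin{smallmatrix}0&B\\0&0\end{smallmatrix}\right)\in\mathcal B$, that is, $B\in\mathcal T$.
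\end{proof}

\section{Conclusion}
For multi-head linear attention, the passage from memorizing linear systems to solving them in-context has an explicit description. With balanced tasks it is governed by one singular value of the task operator, compared with a ratio of weight decay to prompt noise. The number of tasks needed can be independent of both the dimension and the size of the model.

Our results concern one attention layer with the block structure of \cite{cole}, Gaussian covariates and fresh training prompts. We do not bound the time that gradient flow takes. The closed-form error is proved for Haar orthogonal tasks, and the convergence in Theorem \ref{thm:general} is not shown to be uniform under grid refinement. It remains open to estimate $1-\sigma$ for pools of differential operators and to locate the threshold for deeper models.

\appendix
\section{Auxiliary lemmas}
The first lemma is the real matrix case of Arveson's boundary theorem \cite{arveson,farenick}. We include a proof by the invariant-state method of \cite{lindblad}.

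\begin{lemma}\label{lem:arveson}
Let $\Phi=\sum_jW_j\otimes W_j$ fix $I,A_2,\dots,A_k$. If only scalars commute with all $A_i$ and $A_i^T$, then $\Phi=\id$.
\end{lemma}
\begin{proof}
The adjoint $\Phi^\ast(Y)=\sum_jW_j^TYW_j$ preserves trace and positivity. By Brouwer's theorem it has a nonzero positive semidefinite fixed point. Choose one, $Y$, of maximal rank. Let $B$ be one of the $A_i$ or $A_i^T$. Both $B$ and $B^T$ are fixed by $\Phi$, so
\[
\sum_j(W_jB-BW_j)(W_jB-BW_j)^T=\Phi(BB^T)-BB^T .
\]
The right side has zero trace against $Y$. Hence $Y^{1/2}W_jB=Y^{1/2}BW_j$ for all $j$. It follows that $B^TYB$ is also fixed by $\Phi^\ast$. By maximality of the rank, its range lies in the range of $Y$.

The range of $Y$ is thus invariant under all $A_i$ and $A_i^T$, and the orthogonal projection onto it commutes with them. So $Y$ is invertible. Then each $W_j$ commutes with all $A_i,A_i^T$ and is scalar. Since $\Phi(I)=I$, we get $\Phi=\id$.
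\end{proof}

Softmax attention is known to become linear on long Gaussian prompts; see \cite{boursier}. We prove the form used above.

\begin{lemma}\label{lem:softmax}
For softmax attention with $\nu=0$ and fixed $H$, $\mr_n(\theta;B)\to\|\Phi_\theta(B)-B\|^2$ as $n\to\infty$, uniformly on bounded sets of $(\theta,B)$.
\end{lemma}
\begin{proof}
For $z\in\R^d$, let $w_i(z)$ be the softmax of $z\cdot x_i$, and let $\bar x(z)=\sum_iw_i(z)x_i$. The prediction is $\sum_hP_hB\,\bar x(Q_h^Tx)$. By the uniform law of large numbers, almost surely $\bar x(z)\to z$ uniformly on compact sets.

It remains to check uniform integrability. Put $U_n=\log\big(\frac1n\sum_ie^{|x_i|^2/4}\big)\ge0$. The Gibbs variational inequality and Jensen's inequality give
\[
\tfrac14|\bar x(z)|^2\le\sum_iw_i\log(nw_i)+U_n\le z\cdot\big(\bar x(z)-\bar x(0)\big)+U_n .
\]
So $|\bar x(z)|^2\le C(|z|^2+|\bar x(0)|^2+U_n)$. Since $\E e^{U_n}=2^{d/2}$, the supremum of $|\bar x(Q^Tx)|$ over a bounded set of $Q$ has fourth moment bounded uniformly in $n$. The convergence therefore holds in $L^2$, uniformly over bounded parameters.
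\end{proof}

\end{document}
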